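# A short convergence proof of the projection method for a system of generalized relaxed cocoercive variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Ke and Ma (Fixed Point Theory Appl. 2013:189, 2013) for a two-step projection method. As in their theorem, the system is assumed to have a solution, the mappings are relaxed cocoercive and Lipschitz continuous with constants satisfying a contraction condition, and the parameters satisfy $0<a_n,b_n\le 1$ and $\sum a_n=\infty$. One estimate shows that the iterates enter every ball about the solution and eventually stay there, so no lemma on recursive inequalities is needed. The same proof removes one of the original hypotheses and weakens $\sum(1-b_n)<\infty$ to $b_n\to1$.

**MSC:** 47J20; 47J25; 65K15

**Keywords:** system of variational inequalities; relaxed cocoercive mapping; projection method; strong convergence

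## 1 Introduction

Two-step projection methods for systems of variational inequalities were studied by Verma [1, 2] and by Chang, Lee and Chan [3]. Ke and Ma [4, Theorem 3.1] obtained a convergence theorem for a system involving six mappings. The purpose of this note is to prove their theorem more simply.

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and write $P_C$ for the metric projection onto $C$. Fix $\lambda,\mu>0$ and mappings $T_i:C\times C\to H$, $g_i:C\to C$, $f_i:C\to H$ ($i=1,2$). The problem of [4] asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}\langle \lambda T_1(y^*,x^*)+g_1(x^*)-f_1(y^*),\,x-g_1(x^*)\rangle\ge0,&\forall x\in C,\\ \langle \mu T_2(x^*,y^*)+g_2(y^*)-f_2(x^*),\,x-g_2(y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$

By the projection theorem, recalled in (2.1) below, this means that

$$\begin{cases}g_1(x^*)=P_C(f_1(y^*)-\lambda T_1(y^*,x^*)),\\ g_2(y^*)=P_C(f_2(x^*)-\mu T_2(x^*,y^*)).\end{cases}\tag{1.2}$$

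Systems of the kind treated in [1–3] arise when every $f_i$ and $g_i$ is the identity.

The proof in [4] is the only earlier proof of this theorem that we know. It estimates the two steps of the method separately and eliminates one of the two distances to the solution. This leaves a recursion with an additive error, which is handled by a lemma on real sequences quoted from [3]. Related simplifications concern other settings. Saeidi [5] used the contraction principle to show that Verma's system in [2] reduces to a single variational inequality. Agarwal, Soori and O'Regan [6] used expansiveness to shorten convergence proofs for other algorithms.

Our proof treats the two steps by one formula and avoids the recursion with errors. On balls of radius at least $\varepsilon$, the error is eventually absorbed by the slack in the strict contraction condition, so it never has to be summed. Convergence then follows from the single implication (3.4). The only result quoted in the convergence proof is the projection theorem.

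The individual tools are known. Lemma 2.1 is a standard computation, found for instance in [4, 5], and the three-term splitting in (3.2) is the one used in [4]. The weight $w$ comes from the familiar use of weighted maximum norms [7]. The argument that a sequence enters a ball and cannot leave it is classical in stochastic approximation; compare [8, 9]. The contribution here is to apply that argument directly to the two coupled steps.

## 2 Preliminaries

We use the following notions in the sense of [4]. The constants $\beta,\gamma,\delta$ are positive.

**Definition 2.1** A mapping $A:C\to H$ is *$\beta$-Lipschitz continuous* and *relaxed $(\gamma,\delta)$-cocoercive* if, for all $v,v'\in C$, the vectors $e=v-v'$ and $h=Av-Av'$ satisfy, respectively,

$$\|h\|\le\beta\|e\|\qquad\text{and}\qquad\langle h,e\rangle\ge-\gamma\|h\|^2+\delta\|e\|^2.\tag{$*$}$$

**Definition 2.2** A mapping $T:C\times C\to H$ has these two properties *in the first variable* if $(*)$ holds with $e=v-v'$ and $h=T(v,u)-T(v',u')$ for all $u,u',v,v'\in C$.

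The projection theorem [10, Theorem 3.16] states that, for $z\in H$ and $p\in C$,

$$p=P_Cz\iff\langle p-z,\,x-p\rangle\ge0\quad\forall x\in C.\tag{2.1}$$

Let $p=P_Cz$ and $p'=P_Cz'$. Testing each of the two inequalities at the other projection and adding gives $\|p-p'\|^2\le\langle z-z',p-p'\rangle$. Hence $\|p-p'\|\le\|z-z'\|$, that is, $P_C$ is nonexpansive.

**Lemma 2.1** *If $e,h\in H$ satisfy $(*)$ and $t>0$, then*

$$\|e-th\|^2\le(1-2t\delta+2t\gamma\beta^2+t^2\beta^2)\|e\|^2.$$

*Proof* Expanding the square and using the second inequality of $(*)$ gives $\|e-th\|^2\le(1-2t\delta)\|e\|^2+(2t\gamma+t^2)\|h\|^2$. Now use the first. □

## 3 Main results

We keep the constants of [4]:

$$\begin{aligned}\theta_1&=\sqrt{1-2\lambda\delta_1+2\lambda\gamma_1\alpha_1^2+\lambda^2\alpha_1^2},&\theta_4&=\sqrt{1-2\mu\delta_2+2\mu\gamma_2\alpha_2^2+\mu^2\alpha_2^2},\\ \theta_2&=\sqrt{1-2\rho_1+\beta_1^2+2\eta_1\beta_1^2},&\theta_5&=\sqrt{1-2\rho_2+\beta_2^2+2\eta_2\beta_2^2},\\ \theta_3&=\sqrt{1-2\overline\rho_1+\overline\beta_1^2+2\overline\eta_1\overline\beta_1^2},&\theta_6&=\sqrt{1-2\overline\rho_2+\overline\beta_2^2+2\overline\eta_2\overline\beta_2^2}.\end{aligned}$$

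Under the hypotheses below, Lemma 2.1 makes the radicands nonnegative, apart from the trivial case where $C$ is one point. The conditions are numbered as in [4]. Condition (3′) weakens their (3), and their (5) is omitted.

**Theorem 3.1** *Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $\lambda,\mu>0$. For $i=1,2$, assume that*

- *$T_i:C\times C\to H$ is relaxed $(\gamma_i,\delta_i)$-cocoercive and $\alpha_i$-Lipschitz continuous in the first variable;*
- *$g_i:C\to C$ is relaxed $(\eta_i,\rho_i)$-cocoercive and $\beta_i$-Lipschitz continuous;*
- *$f_i:C\to H$ is relaxed $(\overline\eta_i,\overline\rho_i)$-cocoercive and $\overline\beta_i$-Lipschitz continuous.*

*Let $(x^*,y^*)$ solve (1.1). Starting from any $(x_0,y_0)\in C\times C$, let $\{x_n\},\{y_n\}\subset C$ satisfy*

$$\begin{cases}t_{n+1}=(1-a_n)x_n+a_n\big(x_n-g_1(x_n)+P_C(f_1(y_n)-\lambda T_1(y_n,x_n))\big),&n\ge0,\\ x_{n+1}=P_Ct_{n+1},&n\ge0,\\ z_n=y_n-g_2(y_n)+P_C(f_2(x_n)-\mu T_2(x_n,y_n)),&n\ge1,\\ y_n=(1-b_n)x_n+b_nP_Cz_n,&n\ge1,\end{cases}\tag{3.1}$$

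*where*

$$(1)\ \ 0<a_n,b_n\le1;\qquad(2)\ \ \sum_{n=0}^\infty a_n=\infty;\qquad(3')\ \ b_n\to1;$$

$$(4)\ \ \theta_2,\theta_5<1;\qquad(6)\ \ (\theta_1+\theta_3)(\theta_4+\theta_6)<(1-\theta_2)(1-\theta_5).$$

*Then $x_n\to x^*$ and $y_n\to y^*$ in norm.*

*Proof* Put $(\lambda_1,r_1,s_1)=(\lambda,\theta_2,\theta_1+\theta_3)$ and $(\lambda_2,r_2,s_2)=(\mu,\theta_5,\theta_4+\theta_6)$, and define

$$F_i(u,v)=u-g_i(u)+P_C\big(f_i(v)-\lambda_iT_i(v,u)\big),\qquad u,v\in C.$$

Thus $t_{n+1}=(1-a_n)x_n+a_nF_1(x_n,y_n)$ and $z_n=F_2(y_n,x_n)$. By (1.2), $x^*=F_1(x^*,y^*)$ and $y^*=F_2(y^*,x^*)$. Write $\Delta$ for the difference between the values of an expression at two pairs $(u,v)$ and $(u',v')$. Nonexpansiveness of $P_C$ and the triangle inequality, followed by Lemma 2.1 for each term, give

$$\begin{aligned}\|\Delta F_i\|&\le\|\Delta u-\Delta g_i\|+\|\Delta v-\lambda_i\Delta T_i\|+\|\Delta v-\Delta f_i\|\\&\le r_i\|\Delta u\|+s_i\|\Delta v\|.\end{aligned}\tag{3.2}$$

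By (4) and (6), we can choose $w>s_2/(1-r_2)$ with $\kappa:=1-r_1-s_1w>0$. Fix $\varepsilon>0$ and put $K=1+\|x^*-y^*\|/\varepsilon$. By (3′), there is $N\ge1$ such that

$$(1-b_n)K+s_2\le(1-r_2)w,\qquad n\ge N.\tag{3.3}$$

We claim that, for all $n\ge N$ and $R\ge\varepsilon$,

$$\|x_n-x^*\|\le R\quad\Longrightarrow\quad\|y_n-y^*\|\le wR\ \text{ and }\ \|x_{n+1}-x^*\|\le(1-\kappa a_n)R.\tag{3.4}$$

Indeed, $\|x_n-y^*\|\le R+\|x^*-y^*\|\le KR$, so (3.1) and (3.2) give

$$\|y_n-y^*\|\le(1-b_n)KR+\|z_n-y^*\|\le\big((1-b_n)K+s_2\big)R+r_2\|y_n-y^*\|.$$

By (3.3), $\|y_n-y^*\|\le wR$. Using (3.2) once more,

$$\|x_{n+1}-x^*\|\le\|t_{n+1}-x^*\|\le(1-a_n)R+a_n(r_1R+s_1wR)=(1-\kappa a_n)R,$$

which proves the claim.

If $n\ge N$ and $\|x_n-x^*\|>\varepsilon$, then (3.4) with $R=\|x_n-x^*\|$ shows that the next step reduces this distance by at least $\kappa\varepsilon a_n$. Since $\sum a_n=\infty$, some $m\ge N$ has $\|x_m-x^*\|\le\varepsilon$. Now (3.4) with $R=\varepsilon$ gives, by induction,

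$$\|x_n-x^*\|\le\varepsilon\quad\text{and}\quad\|y_n-y^*\|\le w\varepsilon\qquad\text{for all }n\ge m.$$

As $\varepsilon$ is arbitrary and $w$ does not depend on it, the theorem follows. □

**Remark 3.1** The last two lines of (3.1) define $y_n$ implicitly, and the proof applies to any sequences satisfying them. Such sequences exist and are unique. Indeed, by (3.2), the map $y\mapsto(1-b_n)x_n+b_nP_CF_2(y,x_n)$ sends $C$ into itself with Lipschitz constant at most $\theta_5<1$, so Banach's contraction principle applies.

The terms of a convergent series tend to zero, so the theorem of Ke and Ma is a special case of Theorem 3.1.

**Corollary 3.1** ([4, Theorem 3.1]) *Let the mappings, the solution and the sequences be as in Theorem 3.1. Assume (1), (2), (4) and*

$$(3)\ \ \sum_{n=1}^\infty(1-b_n)<\infty;\qquad(5)\ \ \theta_4+\theta_6\ge1,$$

*together with $0<(\theta_1+\theta_3)(\theta_4+\theta_6)<(1-\theta_2)(1-\theta_5)$. Then $x_n\to x^*$ and $y_n\to y^*$ in norm.*

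We close with two by-products, neither of which is used above. The first shows that (3′) cannot be weakened when the two components of the solution differ.

**Corollary 3.2** *Assume all hypotheses of Theorem 3.1 except (3′), and let $x^*\ne y^*$. Then $(x_n,y_n)\to(x^*,y^*)$ in norm if and only if $b_n\to1$.*

*Proof* Sufficiency is Theorem 3.1. Conversely, if $(x_n,y_n)\to(x^*,y^*)$, then $P_Cz_n\to y^*$ by (3.2). Hence

$$(1-b_n)\|x_n-P_Cz_n\|=\|y_n-P_Cz_n\|\to0,$$

while $\|x_n-P_Cz_n\|\to\|x^*-y^*\|>0$. □

Taking $v=v'$ in Definition 2.2 shows that it forces $T$ to be independent of its second variable; see Benhadid [11] for a critique of this definition. The proof above does not use this fact, and it extends to mappings that depend on both variables.

**Corollary 3.3** *In Theorem 3.1, replace the hypothesis on $T_i$ by the following: every $T_i(\cdot,u)$, $u\in C$, is relaxed $(\gamma_i,\delta_i)$-cocoercive and $\alpha_i$-Lipschitz continuous, and there is $\sigma_i\ge0$ with*

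$$\|T_i(v,u)-T_i(v,u')\|\le\sigma_i\|u-u'\|,\qquad u,u',v\in C.$$

*Replace $\theta_2,\theta_5$ in (4) and (6) by $\theta_2+\lambda\sigma_1$, $\theta_5+\mu\sigma_2$, and keep the other hypotheses. Then $x_n\to x^*$ and $y_n\to y^*$ in norm.*

*Proof* Write $\Delta T_i=[T_i(v,u)-T_i(v',u)]+[T_i(v',u)-T_i(v',u')]$. Lemma 2.1 applies to the first bracket, and the second has norm at most $\sigma_i\|\Delta u\|$. So (3.2) holds with $r_i+\lambda_i\sigma_i$ in place of $r_i$, and the rest of the proof is unchanged. □
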